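\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\xx}{\mathbf{x}}
\renewcommand{\gg}{\mathbf{g}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\lin}[1]{\left\langle#1\right\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Analysis of the (Stochastic) Gradient Method\\ via Chebyshev's Sum Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Stich2019} showed that stochastic gradient descent (SGD), started at distance $R$ from the solution of a $\mu$-convex, $(L,\sigma)$-smooth problem, attains the rates $LR^2\exp[-\frac{\mu T}{4L}]+\frac{\sigma^2}{\mu T}$ and $\frac{LR^2}{T}+\frac{\sigma R}{\sqrt T}$. We derive both from one telescoping sum. The main observation is that, for stepsizes that decrease slowly enough, Chebyshev's sum inequality bounds the noise term by $\sigma^2$ times the harmonic mean of the stepsizes. The proof needs no restart, treats short and long horizons alike, and gives smaller constants.
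\end{abstract}

\section{Introduction}
Let $f\colon\R^n\to\R$ be convex and continuously differentiable. To approximate
\begin{align*}
 f^\star := \min_{\xx\in\R^n} f(\xx)\,,
\end{align*}
SGD starts from a given point $\xx_0\in\R^n$ and, with stepsizes $\gamma_t$, computes
\begin{align}
 \xx_{t+1}=\xx_t-\gamma_t\gg_t\,. \label{eq:sgd}
\end{align}
The iterates are adapted to a filtration $\{\cF_t\}_{t\ge0}$. We work under the three assumptions of \citet{Stich2019}.

\begin{assumption}[Unbiasedness]\label{ass:1}
For every $t\geq 0$, almost surely,
\begin{align}
 \E[\gg_t\mid\cF_t]=\nabla f(\xx_t)\,. \label{eq:unbiased}
\end{align}
\end{assumption}

\begin{assumption}[$(L,\sigma)$-smoothness]\label{ass:2}
For some $L,\sigma\ge0$ and every $t\ge0$, almost surely,
\begin{align}
 \E\bigl[\norm{\gg_t}^2\mid\cF_t\bigr]\le 2L(f(\xx_t)-f^\star)+\sigma^2\,. \label{eq:smooth}
\end{align}
\end{assumption}

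\begin{assumption}[$\mu$-convexity]\label{ass:3}
For some minimizer $\xx^\star$ of $f$, some $\mu\ge0$ and every $\xx\in\R^n$,
\begin{align}
 \lin{\nabla f(\xx),\xx-\xx^\star}\ge f(\xx)-f^\star+\frac\mu2\norm{\xx-\xx^\star}^2\,. \label{eq:convex}
\end{align}
\end{assumption}

\subsection{Contribution}
Write $R:=\norm{\xx_0-\xx^\star}$ and, for weights $w_t\ge0$, let $W_T:=\sum_{t=0}^Tw_t$ and $\bar\xx_T:=\frac1{W_T}\sum_{t=0}^Tw_t\xx_t$. For every horizon $T$ we give stepsizes $\gamma_t\le\frac1{2L}$ and weights such that
\begin{align}
 \E f(\bar\xx_T)-f^\star+\mu\E\norm{\xx_{T+1}-\xx^\star}^2
 \le\min\left\{2LR^2\exp\left[-\frac{\mu T}{4L}\right]+\frac{16\sigma^2}{\mu T}\,,\ \frac{2LR^2}{T}+\frac{2\sigma R}{\sqrt T}\right\}. \label{eq:main}
\end{align}
This is the main result of \citet[Theorem~5]{Stich2019}, with the constants $64$ and $36$ lowered to $2$ and $16$. As in the original proof, the horizon is fixed before the stepsizes and weights are chosen.

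Our contribution is the proof. The usual telescoping argument leaves the noise term $\frac{\sigma^2}{W_T}\sum_t w_t\gamma_t$, and the difficulty is to make it of order $\frac{\sigma^2}{\mu T}$ while the initial error decays exponentially. We bound this ratio without evaluating its numerator or its denominator. If $1/\gamma_t$ increases by at most $\mu/2$ per step, then $w_t\gamma_t$ is non-decreasing as well. The product of these two sequences is $w_t$, so Chebyshev's sum inequality gives
\begin{align}
 \frac{1}{W_T}\sum_{t=0}^Tw_t\gamma_t\le\Biggl(\frac1{T+1}\sum_{t=0}^T\frac1{\gamma_t}\Biggr)^{-1}. \label{eq:idea}
\end{align}
Only an arithmetic progression is left to sum. The two rates in~\eqref{eq:main} then come from two values of the initial stepsize in the same formula.

\subsection{Related Work}
The proof of \citet{Stich2019} solves the one-step recursion of SGD four times. For the first rate, horizons $T\le 2L/\mu$ are handled with exponential weights. For longer horizons, the recursion is unrolled without averaging over the first half of the run. It is then restarted on the second half with polynomial weights, following \citet{Lacoste2012}, and the two estimates are combined. The second rate rests on a separate lemma with uniform weights, taken from \citet{Karimireddy2019}. That lemma bounds function values only, so it does not supply the distance term in~\eqref{eq:main} when $\mu>0$. Lemma~\ref{lem:solve} below replaces all four computations and covers that term too.

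\citet[Lemma~3]{Khaled2020} use the same restart for a recursion without averaging, and \citet{Jiang2024} treat such recursions by a generalization of Chung's lemma. For the function value of the last iterate under bounded variance, \citet{Liu2024} analyze a similar schedule and obtain a noise term with an additional factor $\log T$.

Most of our ingredients are known. Lemma~\ref{lem:step} is the standard recursion, also used by \citet{Stich2019}. From that paper we take the schedule that is constant for half of the run and then decays, and the completion of the square in its Lemma~7. The weights that make the recursion telescope for general stepsizes appear in \citet[Eq.~(3.2)]{Grimmer2023}, whose bound~(1.5) contains the left side of~\eqref{eq:idea}. \citet{Kulunchakov2020} use a closely related online average. Monotonicity has been used before to estimate sums of damped stepsizes \citep[e.g.][Appendix~D.3]{Chen2026}, and inverse stepsizes that add a smoothness term to a noise term are common \citep[e.g.][]{Dekel2012}. The step we have not seen elsewhere is~\eqref{eq:idea}, together with its use to analyze the whole run at once.

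\section{Motivating Examples}
Three classical schedules show when~\eqref{eq:idea} can be expected. They are not needed for the proof, and here we disregard the constraint $\gamma_t\le\frac1{2L}$.

\paragraph{Example 1 (Constant Stepsizes).} For $\gamma_t\equiv\gamma$, both sides of~\eqref{eq:idea} equal $\gamma$, whatever the weights.

\paragraph{Example 2 (Fast Decay).} The stepsizes $\gamma_t=\frac1{\mu(t+1)}$ go with uniform weights, so $w_t\gamma_t$ decreases. The left side of~\eqref{eq:idea} is of order $\frac{\ln T}{\mu T}$, while the right side is $\frac{2}{\mu(T+2)}$. The inequality fails.

\paragraph{Example 3 (Slow Decay).} The stepsizes $\gamma_t=\frac2{\mu(t+2)}$ of \citet{Lacoste2012} go with the weights $w_t=t+1$. Now $w_t\gamma_t$ increases, and~\eqref{eq:idea} holds with right side $\frac4{\mu(T+4)}$. What matters is that the increments of $1/\gamma_t$ lie in $[0,\frac\mu2]$. Example~1 has this property too, and so does a schedule that passes from one to the other.

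\section{Convergence Analysis Part I---One Step}
From now on we write
\begin{align*}
 r_t:=\E\norm{\xx_t-\xx^\star}^2\,,\qquad s_t:=\E f(\xx_t)-f^\star\,,\qquad h_t:=1/\gamma_t\,.
\end{align*}

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, SGD with deterministic stepsizes $0<\gamma_t\le\frac1{2L}$ satisfies
\begin{align}
 s_t+h_tr_{t+1}\le(h_t-\mu)r_t+\frac{\sigma^2}{h_t}\,. \label{eq:rec}
\end{align}
\end{lemma}
\begin{proof}
Expand the square and apply~\eqref{eq:unbiased}, then~\eqref{eq:smooth} and~\eqref{eq:convex}:
\begin{align*}
 \E\bigl[\norm{\xx_{t+1}-\xx^\star}^2\mid\cF_t\bigr]
 &=\norm{\xx_t-\xx^\star}^2-2\gamma_t\lin{\nabla f(\xx_t),\xx_t-\xx^\star}+\gamma_t^2\,\E\bigl[\norm{\gg_t}^2\mid\cF_t\bigr]\\
 &\le(1-\mu\gamma_t)\norm{\xx_t-\xx^\star}^2-\gamma_t(2-2L\gamma_t)(f(\xx_t)-f^\star)+\gamma_t^2\sigma^2\,.
\end{align*}
Now use $2-2L\gamma_t\ge1$, take expectations (which are finite by induction on $t$), and divide by $\gamma_t$.
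\end{proof}

\section{Convergence Analysis Part II---Summing the Steps}

\paragraph{Slowly Decreasing Stepsizes.} The next lemma solves~\eqref{eq:rec} for any $\mu\ge0$ and any schedule of the kind described in Example~3. It is proved in Appendix~\ref{app:proof}.

\begin{lemma}\label{lem:solve}
Let $r_t,s_t\ge0$ satisfy~\eqref{eq:rec} for $0\le t\le T$, where $h_0>0$, $h_0\ge\mu$ and $0\le h_t-h_{t-1}\le\frac\mu2$ for $1\le t\le T$. Define weights by
\begin{align}
 w_T=1\,,\qquad w_{t-1}h_{t-1}=w_t(h_t-\mu)\quad(1\le t\le T)\,. \label{eq:weights}
\end{align}
Then $0\le w_0\le\dots\le w_T$ and, with $\bar h:=\frac1{T+1}\sum_{t=0}^Th_t$,
\begin{align*}
 \frac1{W_T}\sum_{t=0}^Tw_ts_t+\mu r_{T+1}\le\frac{w_0}{W_T}(h_0-\mu)r_0+\frac{\sigma^2}{\bar h}\,.
\end{align*}
\end{lemma}

\paragraph{Rates for SGD.} It remains to insert a schedule.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, for every $T\ge1$ there are stepsizes $\gamma_t\le\frac1{2L}$ and weights $w_t\ge0$ for which the iterates~\eqref{eq:sgd} satisfy~\eqref{eq:main}.\footnote{For $T=0$ the bound is vacuous. For $\mu=0$ the first entry of the minimum is read as $+\infty$. For $L=0$ the stepsizes are unconstrained and the exponential term is read as $0$. If $R=0$ or $L=\sigma=0$, then $\xx_0$ is already a minimizer and stepsizes $\gamma_t=0$ make the left side of~\eqref{eq:main} zero; the proof leaves these trivial cases aside.}
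\end{theorem}
\begin{proof}
Let $m:=\lfloor T/2\rfloor$. For a positive $h_0\ge\max\{2L,\mu\}$, take
\begin{align*}
 h_t:=h_0+\frac\mu2\max\{t-m,0\}
\end{align*}
and the weights~\eqref{eq:weights}, so that both lemmas apply. Since $T-m\ge T/2$,
\begin{align*}
 \bar h=h_0+\frac{\mu\,(T-m)(T-m+1)}{4(T+1)}\ge h_0+\frac{\mu T}{16}\,.
\end{align*}
By~\eqref{eq:weights} we have $w_0=(1-\frac\mu{h_0})^mw_m\le(1-\frac\mu{h_0})^mW_T$. Also $w_0\le W_T/T$, because $w_0$ is the smallest weight. By Jensen's inequality and Lemma~\ref{lem:solve}, the left side of~\eqref{eq:main} is therefore at most
\begin{align}
 R^2\min\left\{h_0\Bigl(1-\frac\mu{h_0}\Bigr)^{m+1},\ \frac{h_0-\mu}{T}\right\}+\frac{\sigma^2}{h_0+\mu T/16}\,. \label{eq:both}
\end{align}
\begin{itemize}
 \item For $h_0=\max\{2L,\mu\}$, the first entry of this minimum is at most $2L\exp[-\frac{\mu T}{4L}]$, as $m+1\ge T/2$ (it vanishes if $h_0=\mu$). The last term is at most $\frac{16\sigma^2}{\mu T}$.
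 \item For $h_0=2L+\mu+\sigma\sqrt T/R$, the second entry contributes $\frac{2LR^2}T+\frac{\sigma R}{\sqrt T}$. The last term is at most $\frac{\sigma R}{\sqrt T}$.
\end{itemize}
Whichever choice has the smaller bound gives~\eqref{eq:main}.
\end{proof}

\section{Discussion}
The harmonic mean explains why the two goals behind the first rate do not conflict. The initial error decays exponentially as soon as half of the stepsizes are as large as allowed. The harmonic mean is of order $\frac1{\mu T}$ as soon as a constant fraction of the stepsizes are of that order, however large the others are. The limit $\frac\mu2$ on the increments of $1/\gamma_t$ leaves enough time for both, and the point where the schedule changes needs no analysis of its own.

After Lemma~\ref{lem:step}, the function $f$ enters only through Jensen's inequality. The argument therefore applies to any recursion $r_{t+1}\le(1-a\gamma_t)r_t-b\gamma_ts_t+c\gamma_t^2$ with non-negative $r_t,s_t,b,c$ that is valid for $\gamma_t\le\frac1d$, where $d\ge a>0$. With $h_0=d$ it gives the bound $dr_0\exp[-\frac{aT}{2d}]+\frac{16c}{aT}$, which can be used in place of \citet[Lemma~3]{Stich2019}.

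The first choice of $h_0$ yields a method that depends on $T$, $L$ and $\mu$ only, while the second also needs $\sigma/R$. We have not removed the dependence on the horizon, and we do not claim that the constants are optimal.

\appendix
\section{Technical Lemma}\label{app:proof}

Chebyshev's sum inequality \citep[Section~2.17]{Hardy1952} states that two non-decreasing sequences satisfy $\sum_{t=0}^Tu_th_t\ge\bar h\sum_{t=0}^Tu_t$, where $\bar h$ is the mean of $h_0,\dots,h_T$. It follows by expanding $\sum_{i,j}(u_i-u_j)(h_i-h_j)\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
The weights are non-negative because $h_t\ge\mu$, and so $W_T\ge1$. Multiply~\eqref{eq:rec} by $w_t$ and sum over $t$. By~\eqref{eq:weights}, the terms in $r_1,\dots,r_T$ cancel, which leaves
\begin{align}
 \sum_{t=0}^Tw_ts_t+h_Tr_{T+1}\le w_0(h_0-\mu)r_0+\sigma^2\sum_{t=0}^Tu_t\,,\qquad\text{where } u_t:=\frac{w_t}{h_t}\,. \label{eq:sum}
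\end{align}
Equation~\eqref{eq:weights} also says that $\mu w_t=w_th_t-w_{t-1}h_{t-1}$ for $t\geq 1$. Hence
\begin{align}
 \mu W_T=h_T-w_0(h_0-\mu)\le h_T\,. \label{eq:mass}
\end{align}
Since $h_t(h_t-\mu)\le(h_t-\frac\mu2)^2\le h_{t-1}^2$, we have
\begin{align*}
 u_{t-1}=\frac{h_t(h_t-\mu)}{h_{t-1}^2}\,u_t\le u_t\,.
\end{align*}
Thus $u_t$ and $h_t$ are both non-negative and non-decreasing. So is their product $w_t$, and Chebyshev's sum inequality gives
\begin{align}
 W_T=\sum_{t=0}^Tu_th_t\ge\bar h\sum_{t=0}^Tu_t\,. \label{eq:cheb}
\end{align}
Insert~\eqref{eq:mass} and~\eqref{eq:cheb} into~\eqref{eq:sum} and divide by $W_T$.
\end{proof}

\end{document}
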